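# Generalization Guarantees for Nonconvex Architecture Search with Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural architecture search (NAS) fits $p$ weights on training data and $h\ll p$ continuous hyperparameters on validation data. About $h$ validation samples are known to suffice when the trained model is a Lipschitz function of the hyperparameters, as in strongly convex problems and lazy training. Nonconvex minimizers have no such property, and the known bounds for them grow at least linearly in $p$. We consider an arbitrary nonconvex training loss with a ridge penalty centered at a Gaussian initialization, and prove the following.

- The validation risk converges to the test risk uniformly over all hyperparameters and all nearly optimal weights, from $\widetilde O(h)$ samples. No stability or uniqueness of the trained weights is assumed. The solver enters the bound only through its training suboptimality.
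- The rate is minimax optimal, including its logarithm. For normalized problems the validation complexity is $\Theta(h\log(2+p/h))$, against $\Theta(p+h)$ without randomness.
- The guarantee covers deep supernets of any width, with no linearization. It also shows that $\widetilde O(h)$ tasks suffice to tune hyperparameters across tasks.

The main tool is an exponential form of the isolation lemma. It shows that the minimizers of any Lipschitz $h$-parameter family of randomly tilted objectives form a set of metric entropy $\widetilde O(h)$.

## 1 Introduction

Differentiable NAS [2] is a bilevel problem. At the lower level, $p$ weights minimize a loss on $n_{\mathcal T}$ training samples. At the upper level, $h$ architectural parameters minimize the loss of the trained network on $n_{\mathcal V}$ validation samples. The usual regime is

$$\boxed{p\ \ge\ n_{\mathcal T}\ \ge\ n_{\mathcal V}\ \ge\ h.}\tag{1.1}$$

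The network can memorize either dataset, so the method depends on the validation risk remaining trustworthy after it has been optimized.

Oymak, Li and Soltanolkotabi [1] showed that $n_{\mathcal V}=\widetilde O(h)$ is enough if the trained model is approximately Lipschitz in the hyperparameters. They verified this for strongly convex problems, kernel regression, very wide shallow networks and linearized deep networks. They left the regimes beyond lazy training open.

The obstacle is real. A nonconvex minimizer can jump under an arbitrarily small change of architecture, and a single hyperparameter can steer it through $e^{\Omega(p)}$ distant solutions. Accordingly, the recent bounds for nonconvex lower-level problems [3, 4, 5] grow at least linearly in $p$, and are uninformative when there are fewer samples than weights. There is also a second difficulty. Practical solvers update weights and hyperparameters together, which lets validation data leak into the weights [6]. We therefore ask:

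> *When the lower-level problem is nonconvex, is the required amount of validation data governed by the number of hyperparameters or by the number of weights?*

We show that a small amount of randomness in the center of the ridge penalty decides the matter in favor of the hyperparameters.

- **Generalization without Stability (Section 3):** Simultaneously for all architectures and all weights,
$$|\text{test risk}-\text{validation risk}|\lesssim\sqrt{\frac{\widetilde O(h)+\kappa\cdot\text{training suboptimality}}{n_{\mathcal V}}},$$
where $\kappa$ is an explicit polynomial in the problem parameters. A solver can overfit the validation set only by paying for it in the training objective.
- **Matching Lower Bounds (Section 4):** Both terms are optimal up to absolute constants, and no selection rule can do better. Randomness is necessary, and near-global optimality cannot be replaced by local optimality.
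- **Deep Architectures and Multiple Tasks (Section 5):** For a depth-$D$ supernet, $\widetilde O(hD)$ validation samples suffice to match the true risk of the best trained architecture. This is the rate that [1] obtained for the linearized network. We also treat retraining from fresh seeds and tuning across tasks.

These results are statistical. We do not claim that gradient descent reaches small suboptimality on every nonconvex problem.

## 2 Preliminaries and Problem Formulation

Norms are Euclidean, $\mathbb B(v,r)$ is a closed ball, and $c,C$ are positive absolute constants. The symbols $\lesssim,\asymp$ hide such constants, and $\widetilde O$ also hides logarithms of the problem parameters.

The packing number $\mathcal M(A,r)$ is the largest size of a subset of $A$ with pairwise distances at least $r$. Such a subset is an $r$-net of $A$. For the unit ball of $\mathbb R^h$ and $\varepsilon\le1$, the packing number at scale $\varepsilon$ lies between $\varepsilon^{-h}$ and $(3/\varepsilon)^h$.

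Let $g$ be a standard Gaussian vector with density $\varphi$. The *Gaussian width* and the *Wills functional* of a bounded set $A$ are

$$w(A)=\mathbb E\sup_{v\in A}\langle g,v\rangle,\qquad W(A)=\mathbb E\sup_{v\in A}e^{\langle g,v\rangle-\|v\|^2/2}=\int\sup_{v\in A}\varphi(x-v)\,dx.$$

The last form shows that $W$ is monotone, translation invariant and subadditive under unions.

Hyperparameters $\alpha$ and weights $\theta$ range over nonempty compact sets $\Delta\subset\mathbb B(0,1)\subset\mathbb R^h$ and $\Theta\subset\mathbb B(0,R)\subset\mathbb R^p$. The model has loss $\ell(\alpha,\theta;z)\in[0,1]$ on an example $z$. The validation set $\mathcal V=(z_i)_{i\le n_{\mathcal V}}$ is drawn i.i.d. from a distribution $\mathcal D$, and

$$\mathcal L(\alpha,\theta)=\mathbb E_{\mathcal D}\,\ell(\alpha,\theta;z),\qquad\widehat{\mathcal L}_{\mathcal V}(\alpha,\theta)=\frac1{n_{\mathcal V}}\sum_i\ell(\alpha,\theta;z_i).$$

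We condition on the training set, which is independent of $\mathcal V$ and may come from any distribution. It determines a training loss $F_\alpha(\theta)$ that is continuous in $\theta$. The lower-level objective is

$$J_\alpha(\theta)=F_\alpha(\theta)+\frac\lambda2\|\theta-\theta_0\|^2,\qquad\theta_0\sim\mathcal N(\mu,\sigma^2I_p).\tag{2.1}$$

Here $\theta_0$ is independent of the data and enters only through the penalty. The constants $\lambda,\sigma>0$ may be very small, so the penalty need not make $J_\alpha$ convex.

*Scenario 1: Ridge around the initialization.* The vector $\theta_0$ is the random initialization of the network, as in [7]. This is the penalty that [1] uses for linearized networks, now applied to the network itself. Layerwise variances of at least $\sigma^2$ are allowed: put the excess into $\mu$ and condition on it.

*Scenario 2: Weight decay and fine-tuning.* Let $\mu$ be zero or a pretrained model, and let $\sigma$ be inverse polynomial. Then (2.1) is the usual objective plus a constant and a tiny random linear term.

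We measure training suboptimality by

$$\operatorname{gap}_\alpha(\theta)=J_\alpha(\theta)-\min_\Theta J_\alpha,\qquad\operatorname{gap}(\theta)=\min_{\alpha\in\Delta}\operatorname{gap}_\alpha(\theta).$$

For a tolerance $\gamma\ge0$, define the feasible pairs, the solution set and the best feasible risk:

$$\mathcal F_\gamma=\{(\alpha,\theta):\operatorname{gap}_\alpha(\theta)\le\gamma\},\qquad\mathcal S_\gamma=\{\theta:\operatorname{gap}(\theta)\le\gamma\},\qquad\mathcal L^\star_\gamma=\min_{\mathcal F_\gamma}\mathcal L.$$

Train-validation optimization returns any pair with

$$(\widehat\alpha,\widehat\theta)\in\mathcal F_\gamma,\qquad\widehat{\mathcal L}_{\mathcal V}(\widehat\alpha,\widehat\theta)\le\min_{\mathcal F_\gamma}\widehat{\mathcal L}_{\mathcal V}+\delta.\tag{TVO}$$

The weights $\widehat\theta$ may depend on $\mathcal V$ directly, and not only through $\widehat\alpha$.

## 3 Generalization without Stability

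We first state the generalization bound and its consequences. We then describe the geometric result behind it.

### 3.1 Low training suboptimality makes validation reliable

**Assumption 1.** $|F_\alpha(\theta)-F_{\alpha'}(\theta)|\le L\|\alpha-\alpha'\|$ for all $\alpha,\alpha'\in\Delta$ and $\theta\in\Theta$.

**Assumption 2.** For every $z$, the loss $\ell(\cdot,\cdot;z)$ is $K$-Lipschitz on $\Delta\times\Theta$, where $K\ge1$.

Both assumptions concern the forward pass only. Neither restricts the outcome of training. Set

$$\rho=\frac{R\sqrt p}{\lambda\sigma},\qquad\kappa=K^2\rho,\qquad\bar h=h\log\Big(3K+\frac{3\kappa L}h\Big).\tag{3.1}$$

**Theorem 1 (Validation bound for nonconvex training).** *Suppose Assumptions 1 and 2 hold, and let $t\ge0$. With probability at least $1-2e^{-t}$ over $\theta_0$ and $\mathcal V$, every $(\alpha,\theta)\in\Delta\times\Theta$ obeys*

$$\big|\mathcal L(\alpha,\theta)-\widehat{\mathcal L}_{\mathcal V}(\alpha,\theta)\big|\le C\sqrt{\frac{\bar h+\kappa\operatorname{gap}(\theta)+t}{n_{\mathcal V}}}.\tag{3.2}$$

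Once the gap is below $\bar h/\kappa$, the parameters $p,K,L,R,1/\lambda$ and $1/\sigma$ all appear inside a logarithm. The bound holds for every pair, so it applies to the output of any solver, including warm-started and single-loop methods. It also applies when weights trained for one architecture are evaluated in another, as in weight sharing.

**Corollary 1 (Oracle inequalities).** *On the event of Theorem 1, every solution of (TVO) obeys*

$$\mathcal L(\widehat\alpha,\widehat\theta)\le\mathcal L_\gamma^\star+2C\sqrt{\frac{\bar h+\kappa\gamma+t}{n_{\mathcal V}}}+\delta.\tag{3.3}$$

*For $\omega>0$, every $\delta$-minimizer of the penalized objective $\widehat{\mathcal L}_{\mathcal V}(\alpha,\theta)+\omega\operatorname{gap}_\alpha(\theta)$ has risk at most*

$$\mathcal L_0^\star+2C\sqrt{\frac{\bar h+t}{n_{\mathcal V}}}+\frac{C^2\kappa}{4\omega n_{\mathcal V}}+\delta.$$

Hyper-gradients concentrate as well. For smooth losses, implicit differentiation at a nondegenerate interior minimizer gives the per-example hyper-gradient

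$$\chi(\alpha,\theta;z)=\nabla_\alpha\ell-\nabla^2_{\alpha\theta}F\,(\nabla^2_{\theta\theta}F+\lambda I)^{-1}\nabla_\theta\ell.$$

**Corollary 2 (Hyper-gradients).** *Suppose Assumption 1 holds. Let $\Omega\subset\Delta\times\Theta$ be a fixed set on which every $\chi(\cdot,\cdot;z)$ has norm at most $H$ and is $HK$-Lipschitz. With probability at least $1-2e^{-t}$, every $(\alpha,\theta)\in\Omega$ obeys*

$$\Big\|\frac1{n_{\mathcal V}}\sum_i\chi(\alpha,\theta;z_i)-\mathbb E\chi(\alpha,\theta;z)\Big\|\le CH\sqrt{\frac{\bar h+\kappa\operatorname{gap}(\theta)+t}{n_{\mathcal V}}}.$$

### 3.2 Random initialization leaves few solutions

One might expect randomness to make the minimizer stable, so that a grid over $\Delta$ would prove Theorem 1. This is false.

**Example.** Let $\Delta=\Theta=[-1,1]$, $F_\alpha(\theta)=\lambda(\alpha\theta-\theta^2/2)$ and $\ell=|\theta|$. Up to a constant, $J_\alpha(\theta)=\lambda(\alpha-\theta_0)\theta$. If $|\theta_0|<1$, the minimizer jumps from $1$ to $-1$ at $\alpha=\theta_0$, where all of $\Theta$ is optimal. Thus $\mathcal L_0^\star=0$, while every fixed countable grid almost surely sees only risk $1$.

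So tuning can cancel the randomness, and we must bound how many solutions it can create in this way. The Wills functional is suited to this task. It is subadditive, and at large scales it counts separated points.

**Lemma 1 (Exponential isolation).** *Let $G:\Theta\to\mathbb R$ be continuous and $u\sim\mathcal N(0,I_p)$. Let $S$ be the set of $\eta$-approximate minimizers of $G(\theta)-\langle u,\theta\rangle$ over $\Theta$, where $\eta\ge0$. For every $s>0$,*

$$\mathbb E\,W(sS)\le\exp\big(2s\sqrt{\eta\,w(\Theta)}\big).$$

The right side does not depend on $G$. The proof absorbs the Gaussian vector in the definition of $W$ into the perturbation $u$. Summing the lemma over a net of $\Delta$ controls the entire solution set.

**Theorem 2 (Entropy of the solution set).** *Suppose Assumption 1 holds. Fix $\varepsilon,r>0$ and $\gamma,t\ge0$, and set*

$$k=2\log\mathcal M(\Delta,\varepsilon)+\frac{32\rho(\gamma+2L\varepsilon)}{r^2}+2t+2.$$

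*With probability at least $1-e^{-t}$ over $\theta_0$,*

$$\log\mathcal M(\mathcal S_\gamma,r)\le k\qquad\text{and}\qquad\sup_{\theta\in\mathcal S_\gamma}w\big(\mathcal S_\gamma\cap\mathbb B(\theta,r)\big)\le2r\sqrt k.$$

Taking $\varepsilon=(1+\rho L/(hr^2))^{-1}$ gives

$$\log\mathcal M(\mathcal S_0,r)\lesssim h\log\Big(3+\frac{\rho L}{hr^2}\Big)+t.$$

The appendix of [1] relaxes Lipschitzness by assuming that $\Delta$ splits into $e^{O(h)}$ pieces on which training is nearly Lipschitz. Theorem 2 shows that a splitting into $e^{\widetilde O(h)}$ such pieces exists for every nonconvex problem of the form (2.1).

A separate volume argument covers non-Gaussian initializations.

**Proposition 1 (General initialization).** *Suppose Assumption 1 holds and $\theta_0$ has a density $f_0$ with $\int\sup_{\|v\|\le b}f_0(x+v)\,dx\le2$ for some $b>0$. For $0<r\le2R$ and $\varepsilon>0$,*

$$\mathbb E\,\mathcal M(\mathcal S_\gamma,r)\le2\,\mathcal M(\Delta,\varepsilon)\exp\Big(\frac{4pR(\gamma+2L\varepsilon)}{\lambda br^2}\Big).$$

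For the uniform distribution on $[-\sigma,\sigma]^p$ one can take $b=\sigma/(2p)$. With inverse-polynomial $r,\varepsilon,\gamma$, the inequalities of Markov and Hoeffding again give validation complexity $\widetilde O(h)$.

## 4 Matching Lower Bounds

Normalize $K=R=1$ and $\mu=0$, and let $\Delta$ and $\Theta$ be the unit balls. We allow $\sigma=0$, with $\kappa=\infty$. Uniform convergence over all of $\Delta\times\Theta$ costs $p+h$ (Fact 2 in Appendix A). Together with Corollary 1, this shows that (TVO) with $\delta=0$ has excess risk $O(\sqrt{d_\star/n_{\mathcal V}})$ at any fixed confidence level, where

$$d_\star=\min\{p+h,\ \bar h+\kappa\gamma\}.$$

**Theorem 3 (Minimax optimality).** *Let $h,p,n_{\mathcal V}\ge1$, $L,\lambda>0$ and $\sigma,\gamma\ge0$. There exist $F$ and $\ell$ obeying Assumptions 1 and 2, and a finite family of distributions, with the following property. Every rule that selects $(\widehat\alpha,\widehat\theta)\in\Delta\times\Theta$ from $(F,\ell,\theta_0,\mathcal V)$ satisfies, under one of these distributions and with probability at least $1/4$,*

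$$\mathcal L(\widehat\alpha,\widehat\theta)\ge\mathcal L^\star_\gamma+c\min\Big\{1,\sqrt{d_\star/n_{\mathcal V}}\Big\}.$$

For example, take $L=\lambda=1$ and $\gamma=0$.

| Center of the penalty | Validation complexity $d_\star$ |
|---|---|
| Deterministic, $\theta_0=0$ | $\asymp p+h$ |
| Random, $\theta_0\sim\mathcal N(0,I_p/p)$ | $\asymp h\log(2+p/h)$ |

With random initialization, tuning $h$ hyperparameters of an arbitrary nonconvex problem costs as much as choosing $h$ coordinates out of $p$.

Applying Theorem 3 to (TVO) shows that the gap term in (3.2) has the correct size. The proof also shows that selecting among *strict local* minimizers can cost $\Omega(p)$ samples for every value of $\sigma$.

## 5 Extension to Deep Architectures and Multiple Tasks

### 5.1 Supernets of arbitrary width

Consider a directed acyclic graph with nodes $0,\dots,D$ and $h$ edges, where parallel edges are allowed. An edge $e$ from node $i_e$ to node $j>i_e$ carries an operation $o_e$ and a coefficient $\alpha_e$. On an input with $\|x\|\le1$, the supernet computes

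$$x^{(0)}=x,\qquad x^{(j)}=\sum_{e\to j}\alpha_e\,o_e(\theta,x^{(i_e)}),\qquad f_{\alpha,\theta}(x)=x^{(D)}.$$

We assume that for some $B\ge1$, all $\theta,\theta'\in\Theta$ and all $v,v'$,

$$\begin{aligned}\|o_e(\theta,v)\|&\le B(1+\|v\|),\\ \|o_e(\theta,v)-o_e(\theta',v')\|&\le B\|v-v'\|+B(1+\|v\|)\|\theta-\theta'\|.\end{aligned}\tag{5.1}$$

Dense and convolutional layers with Lipschitz activations, including ReLU, satisfy (5.1) with $B$ polynomial in $R$ and the layer sizes. So do pooling, skip and zero operations. Coefficients in $[0,1]^h$ are handled by moving a factor $\sqrt h$ into $B$. Activation search is a special case.

**Theorem 4 (NAS beyond lazy training).** *Suppose (5.1) holds. Let the per-example training and validation losses be $\Gamma$-Lipschitz in the network output, with $\Gamma\ge1$ and validation loss in $[0,1]$. Then Assumptions 1 and 2 hold with $K=L=4\Gamma(2B\sqrt h)^D$. If $\gamma\le h/\kappa$, then with probability at least $1-2e^{-t}$, every solution of (TVO) obeys*

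$$\mathcal L(\widehat\alpha,\widehat\theta)\le\mathcal L_\gamma^\star+C\sqrt{\frac{hD\log(2Bh)+h\log\big(\Gamma(2+\rho)\big)+t}{n_{\mathcal V}}}+\delta.$$

All layers are trained, the weights may move anywhere in $\Theta$, and there is no condition on the width or on a kernel eigenvalue. The benchmark is the actual risk of the best trained architecture, so any advantage it gains from feature learning passes to the selected model. The required accuracy $\gamma$ is inverse polynomial in the width and in the Lipschitz constant of the forward pass.

The theorem includes the regime where the training loss cannot distinguish architectures. If architecture $\alpha$ attains zero training loss in $\Theta$, every $(\alpha,\theta)\in\mathcal F_\gamma$ has training loss at most $\gamma+\frac\lambda2(R+\|\theta_0\|)^2$. Making this small costs only $\log(1/\lambda)$ in the validation bound.

### 5.2 Retraining and tuning across tasks

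An architecture is often reused with a new seed or a new dataset. Consider $m$ i.i.d. tasks. Task $i$ has a training loss $F^i$ and a validation objective $\ell^i(\alpha,\theta)\in[0,1]$ obeying Assumptions 1 and 2, and it receives its own independent Gaussian initialization. For each fixed $\alpha$, its minimizer $\theta^i_\alpha$ is almost surely unique (Appendix E). The population upper-level objective is

$$U(\alpha)=\mathbb E\,\ell^1(\alpha,\theta_\alpha^1).$$

**Theorem 5 (Tuning across tasks).** *For all $\alpha,\alpha'\in\Delta$,*

$$|U(\alpha)-U(\alpha')|\le K\|\alpha-\alpha'\|+8\sqrt{\kappa L\|\alpha-\alpha'\|}.$$

*Fix $\gamma\ge0$. With probability at least $1-2e^{-t}$, for all $\alpha\in\Delta$ and all weights with $\operatorname{gap}^i_\alpha(\theta^i)\le\gamma$,*

$$\Big|\frac1m\sum_{i=1}^m\ell^i(\alpha,\theta^i)-U(\alpha)\Big|\le C\sqrt{\frac{h\log\big(3m(K+\kappa L)\big)+t}m}+C\sqrt{\kappa\gamma}.$$

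The population landscape is therefore Hölder continuous even when the landscape of every task is discontinuous. The number of tasks needed is logarithmic in $p$.

## 6 Related Works

**Train-validation split:** The closest work is [1], whose question and framework we adopt. Bao et al. [8] analyze unrolled differentiation through algorithmic stability. Recent bounds for bilevel learning assume a strongly convex lower level [9] or work in the kernel regime [10]. Vicol et al. [6] show that warm starts leak validation information into the weights, and (3.2) bounds the effect of this leakage. Unlike Theorem 3 of [1], our results do not analyze the trajectory of gradient descent.

**Data-driven hyperparameter tuning:** Balcan, Nguyen and Sharma [3] treat one hyperparameter with exact nonconvex training. Le, Nguyen and Nguyen [4] allow several hyperparameters and a separate validation loss. Nguyen and Nguyen [5] sharpen these bounds and give lower bounds. These results need piecewise polynomial or semi-algebraic structure and grow at least linearly in the number of weights. They need neither randomness nor Lipschitz constants, so the hypotheses are not nested with ours. Dispersion [11] is an earlier use of smoothing for tuning discontinuous objectives.

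**Isolation and smoothed analysis:** That a random linear term isolates an optimum goes back to [12], and the idea is central to smoothed analysis [13]. Röglin and Teng [14] use a multi-solution version to count Pareto optima of binary programs. Stability of a single perturbed nonconvex minimizer appears in online and private learning [15, 16]. Ota [17] proves sharp moment bounds for the near-maximizer set of one Gaussian process with drift, and also uses Gaussian rotations. We claim no novelty for the first-moment estimate (E.1). Theorem 1 needs more, because all architectures share one initialization and isolation can fail for some of them.

**Convex geometry:** We use the McMullen–Vitale inequality [18, 19]. Mourtada [20] characterized the Wills functional of nonconvex sets through covering numbers and local widths, and Lemma 2 below is an elementary form of one direction of his result. The proof of Proposition 1 uses Minty's parameterization of monotone maps [21]. The codebook in the proof of Theorem 3 is a random energy model [22].

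## 7 Conclusion and Future Directions

With a randomly centered ridge penalty and accurate training, the validation cost of nonconvex bilevel learning is the number of hyperparameters times a logarithm. We determined this cost up to constants, together with the cost of inexact training.

Two questions remain. The first is to identify networks on which gradient methods reach gap $h/\kappa$ efficiently outside the lazy regime. The second is to find structure in practical architectures that permits a larger gap, which Theorem 3 rules out for general landscapes.

## Organization of the Appendix

Appendix A collects standard tools. Appendix B proves the entropy bounds, and Appendix C derives the generalization bounds from them. Appendix D proves the lower bound. Appendix E proves the results of Section 5. Throughout, $n=n_{\mathcal V}$.

## A Useful Geometric and Concentration Results

**Fact 1 (McMullen–Vitale [18, 19]).** Every nonempty bounded $A\subset\mathbb R^p$ satisfies $W(A)\le e^{w(A)}$.

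**Fact 2 (Talagrand; [23, Theorems 8.5.5 and 8.6.1]).** Let $(X_v)_{v\in P}$ be a centered process with continuous paths on a bounded Euclidean set $P$. Suppose that for all $x>0$,

$$\mathbb P(|X_v-X_{v'}|>x)\le2\exp\Big(-\frac{x^2}{2K^2\|v-v'\|^2}\Big).$$

Then, with probability at least $1-2e^{-\nu^2}$, we have $\sup_{v,v'}|X_v-X_{v'}|\le CK\big(w(P)+\nu\operatorname{diam}P\big)$.

**Fact 3 (Fano).** Let $j^\star$ be uniform on $\{1,\dots,M\}$. Suppose that, given $j^\star=j$, the observation has law $P_j$, and that $\mathrm{KL}(P_j\|P_0)\le I$ for all $j$ and some $P_0$. Then any estimator equals $j^\star$ with probability at most $(I+\log2)/\log M$.

Jensen's inequality and translation invariance give, for $A$ contained in a ball of radius $r$,

$$\log W(sA)\ge s\,w(A)-s^2r^2/2.\tag{A.1}$$

**Lemma 2.** *Let $k,r>0$ and $s=\sqrt{8k}/r$. If $W(sA)\le e^k/2$, then $\mathcal M(A,r)\le e^k$, and $w(A\cap\mathbb B(v,r))\le2r\sqrt k$ for all $v\in A$.*

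**Proof.** Suppose $A$ contains $M=\lfloor e^k\rfloor+1$ points $v_i$ at pairwise distance at least $r$. Put $\varphi_i=\varphi(\cdot-sv_i)$. Then

$$\max_i\varphi_i\ge\sum_i\varphi_i-\sum_{i<j}\sqrt{\varphi_i\varphi_j},\qquad\int\sqrt{\varphi_i\varphi_j}=e^{-s^2\|v_i-v_j\|^2/8}\le e^{-k}.$$

Hence $W(sA)\ge M-\binom M2e^{-k}\ge M/2>e^k/2$, a contradiction. For the second claim, monotonicity and (A.1) give $s\,w(A\cap\mathbb B(v,r))\le k+4k$, and $5k/s\le2r\sqrt k$. ∎

## B Proofs for the Entropy of the Solution Set

### B.1 Proof of Lemma 1

Fix $\beta>0$, and let $g$ be a standard Gaussian vector independent of $u$. Write

$$d_u(\theta)=G(\theta)-\langle u,\theta\rangle-\min_{\theta'\in\Theta}\big(G(\theta')-\langle u,\theta'\rangle\big)\ge0.$$

Since $d_u\le\eta$ on $S$,

$$\mathbb E\,W(sS)\le e^{\beta\eta}\,\mathbb E\sup_{\theta\in\Theta}\exp\Big(s\langle g,\theta\rangle-\frac{s^2}2\|\theta\|^2-\beta d_u(\theta)\Big).\tag{B.1}$$

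By continuity and monotone convergence, it suffices to bound the last expectation with the supremum restricted to an arbitrary finite set $\Theta'\subset\Theta$, keeping $d_u$ unchanged. Call this restricted expectation $Z$.

Put $a=\sqrt{\beta^2+s^2}$ and define

$$x=\frac{\beta u+sg}a,\qquad x'=\frac{\beta g-su}a.$$

These are independent standard Gaussian vectors, and $g=(sx+\beta x')/a$. Up to a term that does not involve $\theta$, the exponent in (B.1) equals

$$a\langle x,\theta\rangle-\beta G(\theta)-s^2\|\theta\|^2/2.$$

Its maximizer $\vartheta$ over $\Theta'$, with ties broken in a fixed order, is therefore a function of $x$ alone.

Now drop the nonpositive term $-\beta d_u(\vartheta)$ and integrate over $x'$. With $b=s^2/a$, and using $s^2-s^2\beta^2/a^2=b^2$, we obtain

$$\begin{aligned}Z&\le\mathbb E\exp\Big(b\langle x,\vartheta\rangle+\frac{s\beta}a\langle x',\vartheta\rangle-\frac{s^2}2\|\vartheta\|^2\Big)\\&=\mathbb E\exp\Big(b\langle x,\vartheta\rangle-\frac{b^2}2\|\vartheta\|^2\Big)\le W(b\Theta).\end{aligned}$$

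Fact 1 and $b\le s^2/\beta$ give $\mathbb E\,W(sS)\le\exp(\beta\eta+s^2w(\Theta)/\beta)$. Taking the infimum over $\beta>0$ proves the lemma. ∎

### B.2 Proof of Theorem 2

Write $S_{\alpha,\gamma}=\{\theta:\operatorname{gap}_\alpha(\theta)\le\gamma\}$ and $\theta_0=\mu+\sigma u$. Up to a term that does not involve $\theta$,

$$\frac{J_\alpha(\theta)}{\lambda\sigma}=\frac{F_\alpha(\theta)+\frac\lambda2\|\theta-\mu\|^2}{\lambda\sigma}-\langle u,\theta\rangle.$$

Since $w(\Theta)\le R\sqrt p$, Lemma 1 gives, for every fixed $\alpha$,

$$\mathbb E\,W(sS_{\alpha,\gamma})\le\exp\big(2s\sqrt{\rho\gamma}\big).\tag{B.2}$$

Let $\alpha_1,\dots,\alpha_N$ be an $\varepsilon$-net of $\Delta$ with $N=\mathcal M(\Delta,\varepsilon)$. By Assumption 1, $\operatorname{gap}_\alpha(\theta)$ is $2L$-Lipschitz in $\alpha$. Hence

$$\mathcal S_\gamma\subset\bigcup_{j\le N}S_{\alpha_j,\,\gamma+2L\varepsilon}.\tag{B.3}$$

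Set $s=\sqrt{8k}/r$ and $q=\rho(\gamma+2L\varepsilon)/r^2$. Subadditivity of $W$ and (B.2) yield

$$\mathbb E\,W(s\mathcal S_\gamma)\le Ne^{2\sqrt{8kq}}\le Ne^{k/2+16q}.$$

By Markov's inequality and the definition of $k$,

$$\mathbb P\big(W(s\mathcal S_\gamma)>e^k/2\big)\le2Ne^{16q-k/2}=2e^{-t-1}\le e^{-t}.$$

Lemma 2 completes the proof. ∎

### B.3 Proof of Proposition 1

Put $\gamma'=\gamma+2L\varepsilon$. By (B.3), it suffices to bound $\mathbb E\,\mathcal M(S_{\alpha,\gamma'},r)$ for a fixed $\alpha$. Let $S(y)$ denote the set $S_{\alpha,\gamma'}$ when $\theta_0=y$. For $\theta\in S(y)$ and $\theta'\in S(y')$, adding the two near-optimality inequalities gives

$$\langle y-y',\theta-\theta'\rangle\ge-2\gamma'/\lambda.\tag{B.4}$$

Let $\tau=b/(2R)$, let $V$ be the volume of a ball of radius $\tau r/2$, and consider the closed set

$$E=\{(y,x):\|x-y-\tau\theta\|\le\tau r/2\ \text{ for some }\theta\in S(y)\}.$$

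For fixed $y$, the section of $E$ contains $\mathcal M(S(y),r)$ disjoint open balls of volume $V$.

For fixed $x$, any two points $y,y'$ of the section satisfy $\|y-y'+\tau(\theta-\theta')\|\le\tau r$ for suitable $\theta\in S(y)$ and $\theta'\in S(y')$. Squaring and using (B.4) gives $\|y-y'\|^2\le\tau^2r^2+4\tau\gamma'/\lambda$. By the isodiametric inequality, this section has volume at most

$$V\Big(1+\frac{4\gamma'}{\lambda\tau r^2}\Big)^{p/2}\le V\exp\Big(\frac{4pR\gamma'}{\lambda br^2}\Big).$$

It also lies within distance $\tau(R+r/2)\le b$ of $x$. Integrating $f_0(y)$ over $E$ in both orders gives

$$V\,\mathbb E\,\mathcal M(S(\theta_0),r)\le V\exp\Big(\frac{4pR\gamma'}{\lambda br^2}\Big)\int\sup_{\|v\|\le b}f_0(x+v)\,dx.$$

The last integral is at most $2$. ∎

## C Proofs for Generalization without Stability

### C.1 Proof of Theorem 1

**Step 1: Covering at a fixed tolerance.** Fix $\gamma\ge0$. Apply Theorem 2 with $r=1/K$ and $\varepsilon=(K+\kappa L/h)^{-1}$. Then $\varepsilon\le1/K$, $\log\mathcal M(\Delta,\varepsilon)\le\bar h$ and $\kappa L\varepsilon\le h\le\bar h$. Therefore

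$$2t+2\le k\le66\bar h+32\kappa\gamma+2t+2.$$

Condition on a value of $\theta_0$ for which the conclusion of Theorem 2 holds. Taking nets of both factors, we cover $\Delta\times\mathcal S_\gamma$ by at most $e^{2k}$ cells

$$P=\big(\Delta\cap\mathbb B(\alpha_j,\varepsilon)\big)\times\big(\mathcal S_\gamma\cap\mathbb B(\theta_i,r)\big).$$

These cells do not depend on $\mathcal V$. Gaussian width is additive over products, so each cell satisfies

$$Kw(P)\le\sqrt h+2\sqrt k,\qquad K\operatorname{diam}P\le3.$$

**Step 2: Concentration on each cell.** Let $X=\sqrt n\,(\widehat{\mathcal L}_{\mathcal V}-\mathcal L)$. Assumption 2 and Hoeffding's inequality give the increment condition of Fact 2. Take $\nu=\sqrt{3k}$. The oscillation of $X$ on a cell is at most $C\sqrt{h+k}$, except with probability $2e^{-3k}$. At the center of the cell, $|X|\le\nu$ except with probability $2e^{-6k}$.

A union bound over the cells has failure probability at most $4e^{-k}\le e^{-t}$. Including the failure probability of Theorem 2, we obtain

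$$\sup_{\Delta\times\mathcal S_\gamma}|X|\le C\sqrt{\bar h+\kappa\gamma+t}\quad\text{with probability at least }1-2e^{-t}.\tag{C.1}$$

**Step 3: All tolerances at once.** Apply (C.1) with $(\gamma,t)$ replaced by $(m/\kappa,\,t+m)$ for every integer $m\ge1$. The failure probabilities sum to $2e^{-t}/(e-1)\le2e^{-t}$. For a given $\theta$, the choice $m=\lfloor\kappa\operatorname{gap}(\theta)\rfloor+1$ gives (3.2). ∎

### C.2 Proofs of Corollaries 1 and 2

For (3.3), apply (3.2) to $(\widehat\alpha,\widehat\theta)$ and to a pair attaining $\mathcal L_\gamma^\star$, and compare their validation risks using (TVO). For the penalized objective, compare with a pair attaining $\mathcal L^\star_0$ and use

$$C\sqrt{\kappa\operatorname{gap}(\widehat\theta)/n}\le\omega\operatorname{gap}_{\widehat\alpha}(\widehat\theta)+C^2\kappa/(4\omega n).$$

For Corollary 2, let $e$ range over the unit ball of $\mathbb R^h$. The function $\frac12+\langle e,\chi(\alpha,\theta;z)\rangle/(2H)$ takes values in $[0,1]$ and is $K$-Lipschitz on $\Omega\times\mathbb B(0,1)$. Extend it to $\Delta\times\Theta\times\mathbb B(0,1)$ by McShane's formula and clip it to $[0,1]$.

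Apply Theorem 1 to this loss, with hyperparameter $(\alpha,e)/\sqrt2$. The gap is unchanged, and $(h,K,L)$ become $(2h,\sqrt2K,\sqrt2L)$, so $\bar h$ and $\kappa$ change by constant factors. Taking the supremum over $e$ gives the claim. ∎

## D Proof of Theorem 3

**Step 1: Reduction to a packing of solutions.** Suppose we have a training loss $F$ obeying Assumption 1, and sets $A_1,\dots,A_M\subset\Delta\times\Theta$ at mutual distance at least $1/16$, with $M\ge16$. Suppose also that, for $j^\star$ uniform and independent of $\theta_0$,

$$\mathbb P(A_{j^\star}\cap\mathcal F_\gamma\ne\emptyset)\ge3/4.\tag{D.1}$$

We claim that the theorem then holds with $\log M$ in place of $d_\star$.

Let $\psi_j(v)=(1/32-\operatorname{dist}(v,A_j))_+$. At any point, at most one $\psi_j$ is nonzero. For $z\in\{-1,1\}^M$, define

$$\ell(v;z)=\frac12+\sum_jz_j\psi_j(v).$$

This loss is $1$-Lipschitz. Indeed, if $\psi_i(v)>0$ and $\psi_j(v')>0$ with $i\ne j$, then $\psi_i(v)+\psi_j(v')\le\|v-v'\|$, and the other cases involve only one $\psi_j$.

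Under $\mathcal D_j$, let the coordinates of $z$ be independent and uniform, except that $\mathbb Ez_j=-\eta$. Here $\eta^2=\min\{1,\log M/(4n)\}$. The risk under $\mathcal D_j$ is $1/2-\eta\psi_j$. The divergence of $\mathcal D_j$ from the uniform law is at most $\eta^2$.

By Fact 3, any rule has $\psi_{j^\star}(\widehat\alpha,\widehat\theta)>0$ with probability at most $(n\eta^2+\log2)/\log M\le1/2$. Combining this with (D.1), with probability at least $1/4$ the rule has risk $1/2$ while $\mathcal L^\star_\gamma=1/2-\eta/32$. The same holds for some fixed value of $j^\star$, which proves the claim.

**Step 2: The contribution of the hyperparameters.** Take $F=0$ and $A_j=\{\alpha_j\}\times\Theta$, where the $\alpha_j$ are $16^h$ points at mutual distance at least $1/16$. Then (D.1) holds and $\log M\ge h$.

Now put

$$x=\kappa L/h,\qquad d=\min\big\{p,\ \max\{h\log(1+x),\ \kappa\gamma\}\big\}.$$

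Since $\bar h=h\log3+h\log(1+x)$, we have $d_\star\le2h+2d$. It remains to achieve $\log M\gtrsim d$ when $d$, and hence $p$, exceeds a large absolute constant.

**Step 3: A codebook in which each class is nearly optimal.** Let $m=\lceil e^{c_0p}\rceil$ and $M=\lfloor e^{c_1d}\rfloor$, for small constants $c_1\le c_0\le1/2$ chosen below. For large $d$ we have $16\le M\le m$. Draw independent standard Gaussian vectors $g_{ji}\in\mathbb R^p$, and set

$$\mathcal C_j=\{g_{ji}/(2\sqrt p):i\le m\},\qquad\mathcal C=\bigcup_{j\le M}\mathcal C_j.$$

A codeword leaves the unit ball with probability at most $e^{-cp}$. The same bound holds for the probability that two given codewords are within distance $1/16$. There are at most $m^4$ pairs. For small $c_0$ and large $p$, none of these events occurs with probability at least $0.9$.

Write $\theta_0=\sigma u$, with $u$ standard Gaussian. Given $u$, the variables $\xi_{ji}=\langle u,g_{ji}\rangle/\|u\|$ are independent standard normals. Let $Q$ be the normal tail function, and define $\zeta$ by $Q(\zeta)=4/m$. For large $p$ we have $\zeta\ge c_2\sqrt p$, where $c_2>0$ depends only on $c_0$. Put $v=3\log M/\zeta$. Using $Q(\zeta+v)\le e^{-\zeta v}Q(\zeta)$, we get

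$$\mathbb P\big(\max_i\xi_{j^\star i}<\zeta\big)\le e^{-4},\qquad\mathbb P\big(\max_{j,i}\xi_{ji}>\zeta+v\big)\le\frac4{M^2}\le\frac1{64}.$$

Also $\mathbb P(\|u\|>2\sqrt p)\le e^{-p/2}$. Choose $c_1\le c_2/3$, so that $v\le d/\sqrt p$. With probability at least $0.95$,

$$\|u\|\le2\sqrt p\qquad\text{and}\qquad\max_{\theta\in\mathcal C}\langle u,\theta\rangle-\max_{\theta\in\mathcal C_{j^\star}}\langle u,\theta\rangle\le\frac d{\sqrt p}.\tag{D.2}$$

By Markov's inequality, with probability at least $0.8$ over the codebook, (D.2) has conditional probability at least $3/4$ over $(u,j^\star)$. Fix a $1/16$-separated codebook in the unit ball with this property. Let $A_j=\Delta\times\mathcal C_j$, so that $\psi_j$ depends only on $\theta$.

**Step 4: Letting the hyperparameters choose the class.** Put $\varepsilon=M^{-1/h}$, and pick $\alpha_1,\dots,\alpha_M\in\Delta$ at mutual distance at least $\varepsilon$. We first check that

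$$d/\kappa\le L\varepsilon+\gamma.\tag{D.3}$$

This is clear if $\sigma=0$ or $d\le\kappa\gamma$. Otherwise $d\le h\log(1+x)$, so $\varepsilon\ge(1+x)^{-1/2}$ and

$$\kappa L\varepsilon\ge\frac{hx}{\sqrt{1+x}}\ge h\log(1+x)\ge d.$$

Choose $\Lambda>2\lambda\sigma\sqrt p+32L$, and define

$$F_\alpha(\theta)=\Lambda\operatorname{dist}(\theta,\mathcal C)-\frac\lambda2\|\theta\|^2-32L\sum_j\psi_j(\theta)\,\big(\varepsilon-\|\alpha-\alpha_j\|\big)_+.$$

Assumption 1 holds because $32\sum_j\psi_j\le1$. Up to a constant,

$$J_{\alpha_j}(\theta)=\Lambda\operatorname{dist}(\theta,\mathcal C)-\lambda\sigma\langle u,\theta\rangle-32L\varepsilon\,\psi_j(\theta).$$

On the event (D.2), the last two terms together have Lipschitz constant less than $\Lambda$. The minimum is therefore attained on $\mathcal C$. There the last term equals $-L\varepsilon$ on $\mathcal C_j$ and zero elsewhere.

Since $\lambda\sigma/\sqrt p=1/\kappa$, the best codeword of $\mathcal C_{j^\star}$ has gap at most $(d/\kappa-L\varepsilon)_+$ at $\alpha_{j^\star}$. By (D.3), this is at most $\gamma$. So (D.1) holds with $\log M\gtrsim d$. ∎

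When $\|u\|\le2\sqrt p$, every codeword is a strict local minimizer of every $J_\alpha$. Running the construction with $\gamma$ large enough that $d=p$ gives the remark on local minimizers in Section 4.

## E Proofs for Deep Architectures and Multiple Tasks

### E.1 Proof of Theorem 4

Let $a=2B\sqrt h$, and recall that $\|\alpha\|_1\le\sqrt h$. We claim that $1+\|x^{(j)}\|\le2a^j$. This holds for $j=0$. If it holds for all earlier nodes, then (5.1) gives $1+\|x^{(j)}\|\le1+\frac a2\cdot2a^{j-1}\le2a^j$.

Take two pairs $(\alpha,\theta)$ and $(\alpha',\theta')$ at distance $\tau$. Let $\delta_j$ be the largest distance between their features at nodes $0,\dots,j$, so that $\delta_0=0$. Changing first the coefficients and then the arguments of the operations gives

$$\delta_j\le\frac a2\cdot2a^{j-1}\tau+\frac a2\big(\delta_{j-1}+2a^{j-1}\tau\big)=\frac a2\delta_{j-1}+2a^j\tau.$$

By induction, $\delta_j\le4a^j\tau$. Both assumptions therefore hold with $K=L=4\Gamma a^D$. Since $\kappa L=K^3\rho$,

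$$\bar h\lesssim hD\log(2Bh)+h\log\big(\Gamma(2+\rho)\big).$$

Corollary 1 with $\kappa\gamma\le h$ completes the proof. ∎

### E.2 Proof of Theorem 5

Condition on a task. By Jensen's inequality, (A.1) and (B.2),

$$s\,\mathbb E\,w(S_{\alpha,\gamma})-s^2R^2/2\le2s\sqrt{\rho\gamma}.$$

Divide by $s$ and let $s\to0$. Since $\operatorname{diam}A\le\sqrt{2\pi}\,w(A)$ for every bounded set $A$,

$$\mathbb E\operatorname{diam}S_{\alpha,\gamma}\le2\sqrt{2\pi\rho\gamma}.\tag{E.1}$$

With $\gamma=0$, this proves almost sure uniqueness of $\theta_\alpha$. Both $\theta_\alpha$ and $\theta_{\alpha'}$ belong to $S_{\alpha,\,2L\|\alpha-\alpha'\|}$. Assumption 2 and (E.1) then give the Hölder bound, because $4\sqrt\pi\le8$.

For the uniform bound, let $\varepsilon=1/(m(K+\kappa L))$, and take an $\varepsilon$-net $\alpha_1,\dots,\alpha_N$ with $N\le(3/\varepsilon)^h$. Let $\ell^+_{ij}$ and $\ell^-_{ij}$ be the maximum and minimum of $\ell^i(\alpha_j,\cdot)$ over the set $S_{\alpha_j,\,\gamma+2L\varepsilon}$ of task $i$. These pairs lie in $[0,1]^2$ and are i.i.d. in $i$. By (E.1),

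$$\mathbb E(\ell^+_{ij}-\ell^-_{ij})\le2\sqrt{2\pi\kappa(\gamma+2L\varepsilon)}.$$

If $\|\alpha-\alpha_j\|\le\varepsilon$ and $\operatorname{gap}^i_\alpha(\theta^i)\le\gamma$, then

$$\ell^-_{ij}-K\varepsilon\le\ell^i(\alpha,\theta^i)\le\ell^+_{ij}+K\varepsilon.$$

In particular, $U(\alpha)$ lies between the expectations of the two outer terms. Apply Hoeffding's inequality to the averages of $\ell^+_{ij}$ and $\ell^-_{ij}$, with a union bound over $j$. With probability at least $1-2e^{-t}$, the deviation in the theorem is at most

$$\sqrt{\frac{\log N+t}{2m}}+2K\varepsilon+2\sqrt{2\pi\kappa(\gamma+2L\varepsilon)}.$$

Substituting the value of $\varepsilon$ gives the stated bound. ∎
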